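\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\FP}{\mathbf{FP}}
\newcommand{\TP}{\mathbf{TP}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Distributed Sparse Feature Selection\\ via a Single Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, elementary proof of the main theorem of Barghi,
Najafi and Motahari on distributed feature selection. In their problem, $n$
samples of an $s_0$-sparse Gaussian linear model in $\mathbb{R}^p$ are divided
among $N$ clients, and the support must be found in polynomial time with
$O(N\log p)$ transmissions. The original proof rests on the distributional
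theory of the debiased LASSO. We instead let each client run gradient descent,
keeping after each step at most $k$ entries, all larger than a fixed threshold.
One triangle inequality shows that this iteration contracts toward the
least-squares fit on the true support. The only probability estimates imported
by the proof are the tail bounds for a normal and a chi-square variable. The
conclusion is also stronger than the original one: a majority vote finds the
support exactly with probability at least $1-p^{-N}$, using $O(Ns_0)$
transmissions, for any unknown covariance matrix of bounded condition number.
\end{abstract}

\begin{IEEEkeywords}
Distributed Learning, Hard Thresholding, Support Recovery, Majority Voting,
Communication Cost
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{hen} a high-dimensional dataset is spread over many machines,
moving it to one place may cost more than analyzing it. Feature selection
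offers a way around this cost, because its answer is only a short list of
indices. Each client can propose a list, and a server can keep the indices on
which most clients agree.

Barghi, Najafi and Motahari \cite{barghi} analyzed such a scheme for sparse
linear regression. Their main theorem compares it with two extremes: pooling
all the samples (the centralized scenario) and leaving every client on its own
(the decentralized scenario). Under conditions on the network size and the
signal-to-noise ratio, it asserts that a polynomial-time algorithm with
$O(N\log p)$ transmissions attains the sample complexity of the centralized
scenario. The proof starts from a deep theorem of Javanmard and Montanari
\cite[Theorem 3.13]{jm}, according to which the debiased LASSO is nearly
Gaussian. It then controls an estimate of the precision matrix, bounds the
expected numbers of true and false positives, converts these into tail bounds,
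and analyzes the vote.

We prove the theorem with a different local estimator, whose whole analysis
fits in about a page. Each client alternates a gradient step with a
thresholding step. Thresholding can err in two ways: it can keep a false
feature, and it can discard a true one. For our rule, each of these errors
costs at most a small fraction of the \emph{new} distance to the least-squares
fit on the true support. Both costs therefore move to the left-hand side of one
inequality, and the contraction of the gradient step survives. No convex
program, precision matrix, sample splitting, warm start or threshold schedule
is involved. Table~\ref{tab} lists the resulting guarantees.

\begin{table}[t]
\caption{Guarantees of Theorem~\ref{thm:main} for exact recovery. Here $\rho$
is the signal-to-noise ratio and $r=\min(1,\rho^2)$.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
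\hline
 & Failure probability & Transmissions\\
\hline
Decentralized & $Ne^{-crn/N}\le N/p$ & $0$\\
Centralized & $e^{-crn}\le p^{-N}$ & $O(np)$\\
\textbf{Proposed} & $e^{-crn}\le p^{-N}$ & $O(Ns_0)$\\
\hline
\end{tabular}
\end{table}

\subsection{Related Works}

Voting on locally selected features appears in \cite{chenxie,message}, and our
server step is the one in \cite{barghi}. Fonseca and Nadler \cite{fn} use a
lower voting threshold to reach weaker signals than those treated here; their
analysis also relies on \cite{jm}. Signed voting on debiased estimates is
studied for quantile regression in \cite{chang}. It is noted in \cite{fn} and
in \cite[Appendix B.3]{acharya} that a single client can find the support once
the signal exceeds the local noise level. Our proof begins from that
observation, so its real task is exact recovery at one client.

Such recovery is known to be possible. Zhang \cite{zhang} obtains it for
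designs of bounded sparse condition number by solving a sequence of weighted
LASSO programs; see also \cite{lw} for nonconvex penalties. Combining
\cite{zhang} with a vote is the most direct earlier route to
Theorem~\ref{thm:main} that we know. The work on that route lies inside
\cite{zhang}: a cone inequality, two lemmas on restricted correlations, a
decomposition of the error by coordinate size, and an induction over the
stages. Theorem~\ref{thm:client} below replaces all of these. We do borrow from
\cite{zhang} the comparison with the least-squares fit on the true support, and
our Lemma~\ref{lem:noise} is essentially the noise lemma of that paper.

Our local estimator is a form of iterative hard thresholding \cite{bd}. The
idea of keeping many more than $s_0$ entries to cope with a large condition
number is due to Jain, Tewari and Kar \cite{jtk}; see also \cite{shenli}.
Ndaoud \cite{ndaoud} recovers the support with thresholds that decrease to the
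noise level, and \cite{dsiht} uses a fixed threshold in a second stage.
Convergence to the least-squares fit on the true support is proved for hard
thresholding pursuit in \cite{htp}. The results of \cite{ndaoud,htp} require a
small restricted isometry constant, which a correlated design need not have.
Chen, Li, Tian and Zhu \cite{cltz} give a three-phase method with sample
splitting for designs with independent entries. Our contribution is to impose
the size cap and a fixed threshold in the same step, and to observe that a
single estimate then gives contraction from the first iteration, for any bounded
condition number.

Section~\ref{sec:problem} states the problem and the theorem, and
Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:analysis}
contains the proof, and Section~\ref{sec:conc} concludes.
Appendix~\ref{app:lemmas} proves two routine lemmas. Appendix~\ref{app:lower}
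adds a lower bound, which the main proof does not use.

\section{Problem Setting and Main Results}
\label{sec:problem}

The model is that of \cite{barghi}. We observe $X\in\mathbb{R}^{n\times p}$ and
\begin{equation}
\label{eq:model}
Y=X\theta^*+\omega,\qquad \omega\sim\mathcal{N}(0,\sigma^2I_n),
\end{equation}
where the rows of $X$ are i.i.d.\ $\mathcal{N}(0,\Sigma)$ and independent of
$\omega$. The matrix $\Sigma$ has unit diagonal and condition number at most
$\kappa$, so its eigenvalues lie in $[1/\kappa,\kappa]$. Nothing else about it
is assumed or known. The support $T$ of $\theta^*$ has size $s_0$, with
$1\le s_0<p$, and $\abs{\theta^*_j}\ge\beta>0$ for $j\in T$. The
signal-to-noise ratio (SNR) is $\rho=\beta/\sigma$.

Each of $N$ clients holds $m=\lfloor n/N\rfloor$ of the samples and is linked
to a server. As in \cite{barghi}, one transmission carries one index or one
number. For an estimate $\hat T$, let $\FP=\abs{\hat T\setminus T}$ and
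$\TP=\abs{\hat T\cap T}$. Given $\epsilon,\delta>0$, the goal is
\begin{equation}
\label{eq:goal}
\FP\le\epsilon\log p,\qquad \TP\ge s_0(1-\delta).
\end{equation}

\begin{theo}[Main Results]
\label{thm:main}
There are constants $C,c>0$, depending only on $\kappa$, with the following
property. Suppose that
\begin{equation}
\label{eq:hyp}
N\le\frac{n}{Cs_0\log p}
\qquad\text{and}\qquad
\rho\ge\sqrt{\frac{C\log p}{n/N}},
\end{equation}
and put $r=\min(1,\rho^2)$. In each scenario below, a polynomial-time algorithm
returns $\hat T=T$, and hence meets \eqref{eq:goal} for all $\epsilon,\delta>0$
at once, except on an event of the stated probability.
\begin{itemize}
\item (\textbf{Centralized}) With at most $n(p+1)$ transmissions, the failure
probability is at most $e^{-crn}\le p^{-N}$.
\item (\textbf{Decentralized}) With no transmissions, the probability that some
client fails is at most $Ne^{-crn/N}\le N/p$.
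\item (\textbf{Proposed}) With at most $CNs_0$ transmissions, the failure
probability is at most $e^{-crn}\le p^{-N}$.
\end{itemize}
\end{theo}

This contains all three guarantees of \cite[Theorem 1]{barghi}, whose
unspecified constants we take to be sufficiently large, as its own proof does.
The conditions in \eqref{eq:hyp} are its \textsc{Bounded Network Size} and
\textsc{Non-negligible SNR} conditions, without the requirement $N=o(p)$ and
without the extra SNR term $\sqrt{s_0}\log p/(n/N)$. Its assumption
$s_0=O(\log p)$ turns $CNs_0$ into $O(N\log p)$. Its three success
probabilities are $1-O(p^{-1})$, $1-O(Np^{-1})$ and $e^{-O(Np^{-1}+N^{-1})}$,
and the last follows from $1-p^{-N}\ge e^{-2/p}$. We also do not need its
assumption that $\Sigma^{-1}$ is sparse when $\Sigma$ is unknown.

The statement in \cite{barghi} further requires $n$ (or $n/N$, in the
decentralized case) to be at least of order
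$\rho^{-2}\log\frac1{\epsilon\delta}$, and calls its conditions necessary as
well as sufficient. The word ``necessary'' needs some care. For
$\epsilon,\delta\ge1/p$ these sample sizes are indeed forced, because
\eqref{eq:hyp} already gives
\[
n\ge \frac nN\ge C\rho^{-2}\log p\ge\frac C2\,\rho^{-2}\log\frac1{\epsilon\delta}.
\]
This range contains every distinct goal: $\FP$ and $\TP$ are integers, so
\eqref{eq:goal} does not change when $\epsilon$ or $\delta$ drops below $1/p$.
For the same reason, at a fixed confidence level, the bound cannot remain
necessary as $\epsilon\delta\to0$. Appendix~\ref{app:lower} proves a lower
bound of this order that does not assume \eqref{eq:hyp}. The communication
figures are the costs of the three schemes. They cannot be lower bounds, since
the decentralized scheme sends nothing.

To prove Theorem~\ref{thm:main}, we first specify the algorithm, then analyze
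one client, and finally analyze the vote.

\section{The Proposed Algorithm}
\label{sec:alg}

Fix the parameters
\begin{equation}
\label{eq:par}
\alpha=\frac1{9\kappa^2},\quad
\gamma=\frac2{3\kappa m},\quad
k=\Bigl\lceil\frac{2s_0}{\alpha^2}\Bigr\rceil,\quad
\tau=\frac{\alpha\beta}2 .
\end{equation}
For $u\in\mathbb{R}^p$, let $H(u)$ keep the entries of magnitude greater than
$\tau$ and set the others to zero. If more than $k$ entries qualify, $H$ keeps
only the $k$ largest in magnitude, with ties broken by index.
Algorithm~\ref{alg} applies $H$ after each gradient step and then takes a vote.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Capped thresholding and majority vote}
\label{alg}
\textbf{Stage One} (client $i$, with data $X_i,Y_i$)\textbf{:}\;
$\theta\leftarrow0$\;
$L\leftarrow\bigl\lceil\alpha^{-1}
 \log\bigl(1+\sqrt{2\kappa/m}\,\norm{Y_i}_2/\tau\bigr)\bigr\rceil$\;
\For{$t=1,\dots,L$}{
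 $\theta\leftarrow H\bigl(\theta+\gamma X_i^\top(Y_i-X_i\theta)\bigr)$\;}
Send $\mathcal{F}_i=\supp(\theta)$ to the server.\;
\BlankLine
\textbf{Stage Two} (server)\textbf{:}\;
$\hat T\leftarrow\{j:\ j\in\mathcal{F}_i\text{ for at least $N/2$ clients }i\}$\;
Send $\hat T$ to every client.\;
\end{algorithm}

An iteration takes $O(mp)$ arithmetic operations. The number $L$ of iterations
is logarithmic in $\norm{Y_i}_2/\beta$, hence at most linear in the length of
the input, so the algorithm runs in polynomial time. The tuning needs only a
lower bound $\beta$ on the signal and an upper bound $\kappa$ on the condition
number. Likewise, $s_0$ may be replaced by an upper bound in \eqref{eq:hyp},
\eqref{eq:par} and the transmission count, with no change to the proof.

\section{Performance Analysis}
\label{sec:analysis}

We show that a client returns $T$ whenever two simple conditions hold, that
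these conditions rarely fail, and that the vote multiplies the error exponent
by a factor of order $N$.

\subsection{Specific Notations}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator
norm of a matrix. For $S\subseteq[p]$, the vector $v_S$ agrees with $v$ on $S$
and is zero elsewhere, and $X_S$ consists of the columns of $X$ indexed by $S$.
In the analysis of one client, $(X,Y)$ denotes its $m$ samples and $\omega$
their noise. Its iterates are $\theta^0=0$ and $\theta^{t+1}=H(G(\theta^t))$,
where
\[
G(\theta)=\theta+\gamma X^\top(Y-X\theta).
\]

\subsection{Analysis of Performance per Client}

The first condition concerns the design:
\begin{equation}
\label{eq:design}
3\alpha\norm v^2\le\gamma\norm{Xv}^2\le\norm v^2
\quad\text{if }\abs{\supp(v)}\le3k .
\end{equation}
When it holds, there is a unique $b$ that minimizes $\norm{Y-Xb}$ among vectors
supported in $T$. Put $w=G(b)$. The normal equations $X_T^\top(Y-Xb)=0$ say
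that $w_T=b$. These two vectors are used only in the analysis. The second
condition concerns the noise:
\begin{equation}
\label{eq:noise}
\norm{w-\theta^*}_\infty\le\alpha\tau .
\end{equation}

\begin{theo}
\label{thm:client}
If \eqref{eq:design} and \eqref{eq:noise} hold, then
\[
\norm{\theta^{t+1}-b}\le(1-\alpha)\norm{\theta^t-b}\quad\text{for all }t\ge0,
\]
and $\supp(\theta^L)=T$.
\end{theo}

\begin{proof}
Since $\beta=2\tau/\alpha$, condition \eqref{eq:noise} gives
\begin{equation}
\label{eq:gap}
\abs{w_j}\le\alpha\tau\ \ (j\notin T),\qquad
\abs{b_j}\ge\tau/\alpha\ \ (j\in T).
\end{equation}
Let $u=G(\theta^t)$, $S=\supp(\theta^{t+1})$ and $h=\theta^{t+1}-b$. Then
$h=u_S-w_T$, which we rewrite as
\begin{equation}
\label{eq:split}
h=(u-w)_{S\cup T}+w_{S\setminus T}-u_{T\setminus S}.
\end{equation}
We bound the three terms in turn.

\emph{The gradient step.} The set $K=S\cup T\cup\supp(\theta^t)$ has at most
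$3k$ elements and contains the support of $\theta^t-b$. We have
$u-w=(I-\gamma X^\top X)(\theta^t-b)$, and by \eqref{eq:design} the symmetric
matrix $I-\gamma X_K^\top X_K$ has its eigenvalues in $[0,1-3\alpha]$. Hence
\[
\norm{(u-w)_{S\cup T}}\le\norm{(u-w)_K}\le(1-3\alpha)\norm{\theta^t-b}.
\]

\emph{False features that are kept.} For $j\in S\setminus T$ we have
$\abs{h_j}=\abs{u_j}>\tau$, so $\abs{w_j}\le\alpha\abs{h_j}$ by \eqref{eq:gap}.
Hence $\norm{w_{S\setminus T}}\le\alpha\norm h$.

\emph{True features that are discarded.} If $\abs S<k$, then only entries of
magnitude at most $\tau$ were discarded. By \eqref{eq:gap}, every
$j\in T\setminus S$ then has $\abs{u_j}\le\tau\le\alpha\abs{b_j}=\alpha\abs{h_j}$.
If $\abs S=k$, then no discarded entry exceeds $\nu=\min_{j\in S}\abs{u_j}$ in
magnitude, while $h$ has at least $k-s_0\ge s_0/\alpha^2$ entries of magnitude
at least $\nu$, namely those in $S\setminus T$. So
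$\norm{u_{T\setminus S}}^2\le s_0\nu^2\le\alpha^2\norm h^2$. In both cases
$\norm{u_{T\setminus S}}\le\alpha\norm h$.

The triangle inequality in \eqref{eq:split} now yields
\[
\norm h\le(1-3\alpha)\norm{\theta^t-b}+2\alpha\norm h .
\]
Since $1-3\alpha\le(1-\alpha)(1-2\alpha)$, this is the claimed contraction.

Finally, $Xb$ is an orthogonal projection of $Y$, so \eqref{eq:design} gives
$\norm b^2\le\frac{\gamma}{3\alpha}\norm Y^2=\frac{2\kappa}m\norm Y^2$. By the
choice of $L$,
\[
\norm{\theta^L-b}\le e^{-\alpha L}\norm b<\tau .
\]
Every nonzero entry of $\theta^L$ or of $b$ exceeds $\tau$ in magnitude. The
two vectors therefore have the same support, which is $T$ by \eqref{eq:gap}.
\end{proof}

\subsection{Concentration of the Design and the Noise}

Both conditions follow from union bounds. The two lemmas below are standard,
and Appendix~\ref{app:lemmas} proves them in full.

\begin{lemm}
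\label{lem:design}
Condition \eqref{eq:design} fails with probability at most
$2(9p)^{3k}e^{-m/128}$.
\end{lemm}

\begin{lemm}
\label{lem:noise}
Given any $X$ satisfying \eqref{eq:design}, condition \eqref{eq:noise} fails
with probability at most $2p\,e^{-\alpha^4m\rho^2/(16\kappa)}$.
\end{lemm}

Take $c=\alpha^4/(128\kappa)$ and $C=30/(c\alpha^2)$. Let $q$ be the probability
that a given client returns a set other than $T$. Since $8c\le1/128$,
Theorem~\ref{thm:client} and the lemmas give
\[
q\le2(9p)^{3k}e^{-8cm}+2p\,e^{-8cm\rho^2}.
\]
By \eqref{eq:hyp} and $m\ge n/(2N)$, we have $m\ge\frac C2s_0\log p$ and
$m\rho^2\ge\frac C2\log p$. As $p\ge2$ and $k\le3s_0/\alpha^2$, it follows that
\[
16(9p)^{3k}\le p^{19k}\le e^{4cm},\qquad 16p\le p^5\le e^{4cm\rho^2}.
\]
Consequently,
\begin{equation}
\label{eq:q}
q\le\tfrac14e^{-4crm}\le\tfrac14e^{-2crn/N}.
\end{equation}

\subsection{Analysis of Consensus at Server-Side}

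\begin{proof}[Proof of Theorem~\ref{thm:main}]
If more than half of the clients return $T$, then $\hat T=T$. The clients are
independent, so a union bound over the sets of $\lceil N/2\rceil$ clients,
together with \eqref{eq:q}, gives
\[
\mathbb{P}(\hat T\ne T)\le2^Nq^{N/2}=(4q)^{N/2}\le e^{-crn}.
\]
The server receives at most $Nk$ indices. Each element of $\hat T$ accounts for
at least $N/2$ of them, so $\abs{\hat T}\le2k$. The total number of
transmissions is thus always at most $3Nk\le CNs_0$.

In the decentralized scenario each client keeps its own set $\mathcal{F}_i$,
and some client fails with probability at most $Nq\le Ne^{-crn/N}$. In the
centralized scenario the server collects the samples and runs Stage One on all
of them. This is the case $N=1$, for which \eqref{eq:hyp} still holds, so it
fails with probability at most $e^{-crn}$. Lastly, \eqref{eq:hyp} gives
$rn/N\ge C\log p$, and $cC\ge1$, so $e^{-crn/N}\le1/p$.
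\end{proof}

\section{Conclusion}
\label{sec:conc}

The guarantees of \cite{barghi} follow from the identity \eqref{eq:split}, two
scalar tail bounds and union bounds. The proof also shows what the vote
contributes. Under \eqref{eq:hyp} each client is already correct with
probability at least $1-1/p$, and voting raises the error exponent from order
$rn/N$ to order $rn$. The theorem of \cite{barghi} asserts the existence of an
algorithm, and we have supplied a different one; we make no new claim about the
debiased LASSO. Our constants are large and have not been optimized. The
argument does not reach the weaker signals of \cite{fn}, at which individual
clients fail.

\appendices

\section{Proof of Lemmas}
\label{app:lemmas}

We use two textbook bounds \cite[Chapter 2]{wainwright}. A centered normal
variable $g$ of variance at most $V$ satisfies
$\mathbb{P}(\abs g>x)\le2e^{-x^2/(2V)}$ for $x>0$. A chi-square variable
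satisfies $\mathbb{P}(\abs{\chi^2_m/m-1}>x)\le2e^{-mx^2/8}$ for $0<x<1$.

\begin{proof}[Proof of Lemma~\ref{lem:design}]
This is the usual net argument \cite{bddw,vershynin}. Fix $K\subseteq[p]$ of
size $d=\min(3k,p)$, and let $\Sigma_K$ be the corresponding principal
submatrix. Then $Z=X_K\Sigma_K^{-1/2}$ has i.i.d.\ standard normal entries. Put
$B=Z^\top Z/m-I$.

Let $\mathcal{M}$ be a maximal $\frac14$-separated subset of the unit sphere of
$\mathbb{R}^d$. Comparing volumes gives $\abs{\mathcal{M}}\le9^d$. Every unit
vector $y$ is within $\frac14$ of some $z\in\mathcal{M}$, and
\[
\abs{y^\top By-z^\top Bz}=\abs{(y-z)^\top B(y+z)}\le\norm B/2 .
\]
Hence $\norm B\le2\max_{z\in\mathcal{M}}\abs{z^\top Bz}$. Each $z^\top Bz$ is
distributed as $\chi_m^2/m-1$. Apply the chi-square bound with $x=\frac14$ to
all of the at most $(9p)^d$ pairs $(K,z)$. Outside an event of probability
at most $2(9p)^de^{-m/128}$, we get $\norm B\le\frac12$ for every $K$. Then
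every $v$ with at most $3k$ nonzero entries satisfies
\[
\tfrac m2\,v^\top\Sigma v\le\norm{Xv}^2\le\tfrac{3m}2\,v^\top\Sigma v .
\]
Multiplying by $\gamma$ and using
$\norm v^2/\kappa\le v^\top\Sigma v\le\kappa\norm v^2$ gives \eqref{eq:design}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Condition on $X$. The entries of $w-\theta^*$ on $T$ form the vector
$(X_T^\top X_T)^{-1}X_T^\top\omega$, whose covariance is
$\sigma^2(X_T^\top X_T)^{-1}$. By \eqref{eq:design}, each has variance at most
$\sigma^2\gamma/(3\alpha)=2\kappa\sigma^2/m$.

For $j\notin T$, the entry is $\gamma x_j^\top(I-\Pi)\omega$, where $x_j$ is
column $j$ of $X$ and $\Pi$ is the orthogonal projection onto the range of
$X_T$. By \eqref{eq:design} again, its variance is at most
$\sigma^2\gamma^2\norm{x_j}^2\le\sigma^2\gamma\le2\kappa\sigma^2/m$.

All $p$ entries are centered normal variables. The normal tail bound at
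$x=\alpha\tau=\alpha^2\beta/2$ and a union bound finish the proof.
\end{proof}

\section{A Lower Bound on the Sample Size}
\label{app:lower}

This appendix does not assume \eqref{eq:hyp}. It applies the classical
two-hypothesis method \cite[Chapter 15]{wainwright}, and allows the estimator
to know $\Sigma$, $\sigma$, $\beta$ and $s_0$.

\begin{theo}
\label{thm:lower}
Let $a_0,a_1\in(0,\frac14]$. Suppose that an estimator based on $n$ samples
satisfies $\mathbb{E}\,\FP\le a_0(p-s_0)$ and $\mathbb{E}\,\TP\ge(1-a_1)s_0$
for every $\theta^*$ allowed in Section~\ref{sec:problem}. Then
\[
n\ge\frac1{8\rho^2}\log\frac1{2a_0a_1}.
\]
\end{theo}

\begin{proof}
Choose uniformly a set $T$ of size $s_0$, an index $i\in T$ and an index
$j\notin T$. Let $T'=(T\setminus\{i\})\cup\{j\}$. Let $P$ and $Q$ be the joint
laws of $(T,i,j,X,Y)$ when $\theta^*=\beta\mathbf{1}_T$ and
$\theta^*=\beta\mathbf{1}_{T'}$, respectively. Given $T'$, the index $j$ is
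uniform in $T'$. Therefore $x=P(j\in\hat T)\le a_0$ and
$y=Q(j\in\hat T)\ge1-a_1$. The Kullback--Leibler divergence between $P$ and $Q$,
in either direction, equals
$\frac12n\rho^2\,\mathbb{E}(2-2\Sigma_{ij})\le2n\rho^2$. Adding the two
data-processing inequalities for the event $\{j\in\hat T\}$ gives
\[
4n\rho^2\ge(y-x)\log\frac{y(1-x)}{x(1-y)}\ge\frac12\log\frac1{2a_0a_1}.
\qedhere
\]
\end{proof}

Now let $s_0\le p/2$, so that $\log p\le p-s_0$, and let
$\epsilon,\delta\le\frac18$. If \eqref{eq:goal} holds with probability at least
$1-\min(\epsilon,\delta)$, or if it holds in expectation, then
Theorem~\ref{thm:lower} applies with $a_0=2\epsilon$ and $a_1=2\delta$. Every
algorithm, whatever it transmits, thus needs
\[
n\ge\frac1{8\rho^2}\log\frac1{8\epsilon\delta}
 \ge\frac1{16\rho^2}\log\frac1{\epsilon\delta}.
\]
For an isolated client, the same bound holds with $n/N$ in place of $n$.

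In expectation, this order is attained for arbitrarily small $\epsilon$ and
$\delta$, provided \eqref{eq:hyp} holds and $\rho\le1$. Indeed, since $cC\ge2$,
Theorem~\ref{thm:main} bounds the expected number of wrongly classified
features, for pooling and for voting, by $pe^{-c\rho^2n}\le e^{-c\rho^2n/2}$.
This is at most $\epsilon\delta$ once
$n\ge2c^{-1}\rho^{-2}\log\frac1{\epsilon\delta}$. By \eqref{eq:q}, the same is
true for an isolated client with $n/N$ in place of $n$.

\end{document}
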